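\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\bE}{\mathbf{E}}

\title{Globally Optimal Correlated Equilibria in the Competitive\\
Staff Selection Problem: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ramsey and Szajowski on utilitarian equilibria in the staff selection game with two equally attractive departments. The applicants' levels of expertise are i.i.d.\ with a continuous, strictly increasing distribution function on $[0,1]$, and strategies depend only on the stage and the current applicant. One induction shows that the values of every stagewise correlated equilibrium lie in a triangle spanned by the values of the two libertarian equilibria and a point on the diagonal. It follows that, up to null sets, the libertarian equilibria are the only ones which maximise the sum of the values at every horizon $N\ge3$. At a single horizon there are other maximisers, which depart from a libertarian equilibrium only at the first interview. These are described exactly.
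\end{abstract}

\noindent\emph{Mathematics Subject Classification:} Primary 60G40; Secondary 91A15.

\section{Introduction}

In this paper a simpler proof is given of the main result of Ramsey and Szajowski \cite[Theorem 2]{RS}, which concerns the following game of Baston and Garnaev \cite{BG}. Two departments, the players, have one vacancy each. They see $N$ applicants one at a time, and both observe the expertise of each. After an interview the players simultaneously either make an offer or let the applicant go for good. An applicant with two offers chooses between them by tossing a fair coin. A player who hires gains the applicant's expertise and leaves the other to search alone. An unfilled vacancy costs $c\ge0$.

The game is a competitive relative of the best choice problem (see Ferguson \cite{Fer}), for which players of equal priority were considered by Fushimi \cite{Fus}. It has many equilibria. Ramsey and Szajowski choose among the correlated equilibria (Aumann \cite{Aum}) by applying criteria of Greenwald and Hall \cite{GH} stage by stage. The utilitarian criterion maximises the sum of the players' values, and the libertarian criterion maximises the value of a named player. The utilitarian criterion leaves ties, and the way they are broken affects the sum in longer games. Their theorem, stated for uniformly distributed expertise and $N\ge3$, says that up to null sets no utilitarian equilibrium other than the two libertarian ones is globally optimal.

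This statement has to be read with care. It is true when optimality is required at every horizon $N\ge3$. For one fixed $N$ it is true of all the interviews except the first, and false for the first. Theorem \ref{main} proves both versions for the stagewise equilibria used in \cite[Section 5]{RS}, and a counterexample for the first interview follows the proof.

The argument in \cite{RS} starts from the five vertices of the correlated equilibrium polytope of the two stage game (Peeters and Potters \cite{PP}). The values at these vertices are computed and two linear programmes are solved. Two inductions on integral formulae follow, one for the smaller value and one for the sum. The proof below needs no description of the polytope and no solution of the two stage game, and it evaluates no integral. Apart from strict dominance, it uses one property of an equilibrium: a player does at least as well as by making an offer regardless of the recommendation. This yields a comparison with the libertarian payoffs for each level of expertise separately, and so a single induction from the trivial one applicant game. The comparison applies to all stagewise correlated equilibria, utilitarian or not, and to any continuous, strictly increasing distribution function on $[0,1]$.

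The idea that the sum is controlled by the value of the weaker player is due to Ramsey and Szajowski. It also appears in the closest later work, by Gensbittel, Pizarro and Renault \cite[Theorem 3]{GPR}. For $c=0$ and subgame perfect Nash equilibria, they obtain recursions for the lowest individual payoff and the highest sum. The first of these is the recursion for $l_n$ below. Their theorem concerns payoffs and does not identify the strategies that attain them. Ezra, Feldman and Kupfer \cite{EFK} bound equilibrium payoffs in the same model by means of what a player can guarantee. Recursion on sets of payoffs is familiar from Abreu, Pearce and Stacchetti \cite{APS}. No result of these papers is used in the proof.

\section{Correlated equilibria in the staff selection game}

The levels of expertise are independent copies of a random variable $\xi\in[0,1]$ whose distribution function is continuous, and strictly increasing on $[0,1]$. Sets of probability zero are ignored throughout. At \emph{stage} $n$ there are $n$ applicants left, including the present one, so the game with horizon $N$ begins at stage $N$. The value of $n$ applicants to a lone searcher is $u_n\in(0,1)$, where
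\[
u_1=\bE\xi,\qquad u_{n+1}=\bE\max\{\xi,u_n\}.
\]

Write $s$ for stopping (making an offer) and $f$ for continuing. Let $v_n$ and $w_n$ be the values of the $n$ stage game to Players 1 and 2. At stage 1 stopping is strictly dominant, so $v_1=w_1=(u_1-c)/2<u_1$. At stage $n+1$ an applicant of expertise $x$ gives rise to the bimatrix game
\[
M_{n+1}(x)=
\begin{array}{c|cc}
 & s & f\\ \hline
s & \bigl(\frac{x+u_n}{2},\frac{x+u_n}{2}\bigr) & (x,u_n)\\[3pt]
f & (u_n,x) & (v_n,w_n)
\end{array}
\]
in which Player 1 chooses the row. The payoffs add up to $x+u_n$ in every cell except $(f,f)$.

\begin{dfn}\label{defeq}\rm
A (stagewise) \emph{correlated equilibrium} is a sequence $\pi=(\mu_n)_{n\ge1}$ of measurable maps from $[0,1]$ to distributions on the four cells, built recursively as follows. The map $\mu_1$ prescribes $(s,s)$. When a cell of $M_{n+1}(x)$ is drawn from $\mu_{n+1}(x)$ and each player is told only his own action, neither can gain by disobeying. If $V(x)$ and $W(x)$ are the resulting expected payoffs, then $v_{n+1}=\bE V(\xi)$ and $w_{n+1}=\bE W(\xi)$.
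\end{dfn}

This is the class of equilibria in \cite[Section 5]{RS}. Only $\mu_1,\dots,\mu_N$ matter at horizon $N$. We need two immediate consequences of the definition.

\begin{description}
\item[(A)] A strictly dominated action is never recommended. So if $v_n,w_n<u_n$, then $(f,f)$ is played for $x<\min\{v_n,w_n\}$ and $(s,s)$ is played for $x>u_n$.
\item[(B)] A player cannot gain by always stopping. So if Player 1 stops with probability $a(x)$, then
\[
W(x)\ge x+\tfrac12a(x)(u_n-x),
\]
and likewise with the players interchanged.
\end{description}

\section{Selection of a correlated equilibrium}

\begin{dfn}\rm
Let $\pi$ be a correlated equilibrium.
\begin{enumerate}
\item It is \emph{utilitarian at stage $n$} if $\mu_n$ maximises $v_n+w_n$ among the equilibrium choices at that stage, given $\mu_1,\dots,\mu_{n-1}$. It is \emph{utilitarian} if this holds at every stage.
\item It is \emph{libertarian $i$} if at every stage the value of Player $i$ is maximised in the same sense.
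\item It is \emph{globally optimal at horizon $N$} if no correlated equilibrium has a larger sum $v_N+w_N$.
\end{enumerate}
\end{dfn}

In \cite{RS} the comparison in point 3 is made only among utilitarian equilibria. We shall see that the overall maximum is attained by a utilitarian equilibrium, so for such equilibria the two notions agree.

\section{Selection of equilibria in the multi-stage game}

\subsection{Libertarian equilibria}

Let $L1$ be the Stackelberg solution of \cite{BG} with Player 1 as the leader, and denote its values by $(h_n,l_n)$. Thus $h_1=l_1=(u_1-c)/2$, and the actions and payoffs at stage $n+1$ are as follows.
\[
\begin{array}{|ll|c|c|c|}\hline
\multicolumn{2}{|c|}{\text{range of }x} & \text{actions} & V^*(x) & W^*(x)\\ \hline
\text{low:} & x<l_n & (f,f) & h_n & l_n\\
\text{middle:} & l_n<x<u_n & (f,s) & u_n & x\\
\text{high:} & x>u_n & (s,s) & (x+u_n)/2 & (x+u_n)/2\\ \hline
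\end{array}
\]
Here $h_{n+1}=\bE V^*(\xi)$ and $l_{n+1}=\bE W^*(\xi)$. If $l_n\le h_n<u_n$, the table shows that $0<W^*(x)\le V^*(x)\le\max\{x,u_n\}$ for $x>0$, the last inequality being strict in the high range. By induction,
\begin{equation}\label{order}
l_n\le h_n<u_n\quad(n\ge1),\qquad l_n>0\quad(n\ge2).
\end{equation}
In particular,
\begin{equation}\label{hire}
h_n+l_n<x+u_n\quad\text{in the middle range.}
\end{equation}

Consider $M_{n+1}(x)$ with $(v_n,w_n)=(h_n,l_n)$. In the low and high ranges the actions in the table are strictly dominant. In the middle range $(f,s)$ is a Nash equilibrium, because Player 2 prefers $x$ to $l_n$ and Player 1 receives more there than in any other cell. By (\ref{hire}), no cell has a larger sum. Hence $L1$ is the unique libertarian 1 equilibrium, and it is utilitarian. Interchanging the players gives the libertarian 2 equilibrium $L2$. The two already differ at stage 2, in the middle range.

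\subsection{The values of an arbitrary equilibrium}

\begin{lem}\label{triangle}
For every correlated equilibrium $\pi$ and every $n\ge1$,
\begin{equation}\label{tri}
v_n\ge l_n,\qquad w_n\ge l_n,\qquad v_n+w_n\le h_n+l_n.
\end{equation}
If $w_n=l_n$, then $\pi$ coincides with $L1$ at stages $1,\dots,n$. If $v_n=l_n$, it coincides with $L2$ at these stages.
\end{lem}

In other words, $(v_n,w_n)$ lies in the triangle with vertices $(h_n,l_n)$, $(l_n,h_n)$ and $(l_n,l_n)$, and only the libertarian equilibria reach its two shorter sides.

\medskip\noindent{\bf Proof.}
The case $n=1$ is trivial. Assume the lemma for $n$. By (\ref{tri}) and (\ref{order}) we have $v_n,w_n\le h_n<u_n$, so (A) applies. We claim that at stage $n+1$
\begin{equation}\label{point}
V\ge W^*,\qquad W\ge W^*,\qquad V+W\le V^*+W^*.
\end{equation}
In the low range both players continue, and (\ref{point}) is just (\ref{tri}). In the high range both stop, and equality holds throughout. In the middle range each player receives at least $x$ by (B), and no cell has a sum above $x+u_n$ by (\ref{tri}) and (\ref{hire}). Taking expectations in (\ref{point}) gives (\ref{tri}) for $n+1$.

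Suppose that $w_{n+1}=l_{n+1}$, so that $W=W^*$ almost surely. Then $w_n=l_n$. This is automatic for $n=1$, and for $n\ge2$ it can be read off from the low range, which has positive probability by (\ref{order}). Hence $\pi$ coincides with $L1$ at stages $1,\dots,n$. At stage $n+1$ only the middle range is in question. There $W(x)=x$, so by (B) Player 1 never stops. The two remaining cells, $(f,s)$ and $(f,f)$, pay Player 2 the amounts $x$ and $l_n<x$. Therefore $(f,s)$ is played with probability one. The case $v_{n+1}=l_{n+1}$ is symmetric. \hfill$\square$

\subsection{Utilitarian equilibria}

\begin{thm}\label{main}
Let $c\ge0$ and let the expertise have a continuous, strictly increasing distribution function on $[0,1]$. For correlated equilibria in the sense of Definition \ref{defeq}, identified up to null sets, the following hold.
\begin{enumerate}
\item[\rm(i)] The libertarian equilibria $L1$ and $L2$ are utilitarian and are globally optimal at every horizon.
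\item[\rm(ii)] An equilibrium is globally optimal at a given horizon $N\ge3$ if and only if it coincides with one of $L1$, $L2$ throughout stages $1,\dots,N-1$ and is utilitarian at stage $N$.
\item[\rm(iii)] $L1$ and $L2$ are the only equilibria, and in particular the only utilitarian equilibria, which are globally optimal at every horizon $N\ge3$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
Part (i) follows from Section 4.1 and the last inequality in (\ref{tri}).

For (ii), put $n=N-1$ and let $\pi$ be globally optimal at horizon $N$. The last inequality in (\ref{point}) is then an equality almost surely, so $V+W=x+u_n$ in the middle range. Suppose that $\min\{v_n,w_n\}>l_n$. The interval $l_n<x<\min\{v_n,w_n\}$ lies in the middle range and has positive probability, since $l_n>0$. On it both players continue by (A), so $V+W=v_n+w_n\le h_n+l_n<x+u_n$, a contradiction. Hence $v_n=l_n$ or $w_n=l_n$, and by Lemma \ref{triangle} $\pi$ coincides with $L1$ or $L2$ at stages $1,\dots,n$.

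Now take any equilibrium which coincides with $L1$ or $L2$ at these stages. As $L1$ and $L2$ are utilitarian, the largest sum available at stage $N$ is $h_N+l_N$. So the equilibrium is globally optimal at horizon $N$ exactly when it is utilitarian at stage $N$. This proves (ii).

For (iii), apply (ii) to every $N\ge3$. The libertarian equilibrium obtained is the same for all $N$, because $L1$ and $L2$ differ at stage 2. \hfill$\square$

\medskip
The freedom left at stage $N$ in part (ii) cannot be removed. Fix $N\ge3$ and follow $L1$, except that at stage $N$ the cell $(s,f)$ is played when $h_{N-1}<x<u_{N-1}$. This cell is a Nash equilibrium, since Player 1 prefers $x$ to $h_{N-1}$ and Player 2 receives his largest payoff. Its sum is the same as that of $(f,s)$. We obtain a utilitarian equilibrium of the $N$ stage game which is globally optimal at horizon $N$, yet differs from both $L1$ and $L2$ with positive probability. For uniform expertise, $c=\frac12$ and $N=3$, the interval concerned is $(\frac9{16},\frac58)$.

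Thus Theorem 2 of \cite{RS} fails if it is read as uniqueness at all $N$ stages of one fixed game. The proof there derives a strict loss in the sum at stage $N$ from a strict gain of the weaker player at stage $N-1$, and in this example there is no such gain. Part (iii) gives the uniqueness asserted in \cite{RS} when optimality is required for all $N\ge3$, and part (ii) gives the exact result for a fixed $N$.

\section{Final remarks}

Lemma \ref{triangle} also settles the global problem for the individual values. By (\ref{tri}), $v_N\le h_N+l_N-w_N\le h_N$, and $v_N=h_N$ forces $w_N=l_N$. Hence $L1$ is the only correlated equilibrium of the $N$ stage game which maximises the value of Player 1. Likewise, $L1$ and $L2$ are the only ones which maximise the larger of the two values, the republican objective of \cite{RS}. For these objectives there is no exception at the first interview.

All the results above concern recommendations that depend on the stage and the current applicant. No claim is made about correlation devices which also use the earlier history of the game.

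\begin{thebibliography}{10}

\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti, \emph{Toward a theory of discounted repeated games with imperfect monitoring}, Econometrica 58 (1990), 1041--1063.

\bibitem{Aum} R. J. Aumann, \emph{Subjectivity and correlation in randomized strategies}, J. Math. Econom. 1 (1974), 67--96.

\bibitem{BG} V. Baston and A. Garnaev, \emph{Competition for staff between two departments}, Game Theory and Applications 10 (2005).

\bibitem{EFK} T. Ezra, M. Feldman and R. Kupfer, \emph{Prophet inequality with competing agents}, in: Algorithmic Game Theory (SAGT 2021), Springer, 2021; arXiv:2107.00357.

\bibitem{Fer} T. S. Ferguson, \emph{Who solved the secretary problem?}, Statist. Sci. 4 (1989), 282--289.

\bibitem{Fus} M. Fushimi, \emph{The secretary problem in a competitive situation}, J. Oper. Res. Soc. Japan 24 (1981), 350--358.

\bibitem{GPR} F. Gensbittel, D. Pizarro and J. Renault, \emph{Competition and recall in selection problems}, Dyn. Games Appl. 14 (2024), 806--845; theorem numbering as in arXiv:2108.04501.

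\bibitem{GH} A. Greenwald and K. Hall, \emph{Correlated Q-learning}, in: Proc. 20th International Conference on Machine Learning, 2003, 242--249.

\bibitem{PP} R. Peeters and J. Potters, \emph{On the structure of the set of correlated equilibria in two-by-two bimatrix games}, discussion paper, Tilburg University, 1999.

\bibitem{RS} D. M. Ramsey and K. Szajowski, \emph{Correlated equilibria in competitive staff selection problem}, Banach Center Publ. 71 (2006), 253--265; arXiv:math/0601289.

\end{thebibliography}

\end{document}
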